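# Sharp Lower Bounds for Random Fourier Signature Features on Long Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random Fourier signature features approximate the signature kernel in time linear in the sequence length $\ell$, as long as the number of frequencies is held fixed. We show that a fixed relative accuracy forces this number to grow, and we find its exact order. Consider time-augmented sequences with a fixed sampling rate and bandwidth, and a truncation level $M\ge2$. On every such sequence with bounded values, the diagonally projected features need $\Theta(\ell^{\lfloor M/2\rfloor})$ frequencies per level, while the full and the tensor-projected features need $\Theta(\sqrt\ell)$. All three algorithms then take at least quadratic time. Our main theorem shows that no other design uses fewer Fourier coordinates. If a data-independent linear image of $D$ Fourier signature coordinates approximates the normalized signature kernel, then $D=\Omega(\ell^{\lfloor M/2\rfloor})$, whatever the frequencies and the linear map. Finally, we precompute the time-dependent part of the features and obtain an unbiased estimator with linear cost per sequence and a relative error bound independent of length and dimension.

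## 1. Introduction

The signature kernel [7] compares two sequences through the iterated sums of their lifts into a reproducing kernel Hilbert space. Its kernel trick is quadratic in the length $\ell$. Tóth, Oberhauser and Szabó [16] replace the lift by $n$ random Fourier features [10], drawn independently for each tensor factor. They obtain three unbiased estimators: RFSF, its diagonal projection RFSF-DP, and its tensor random projection RFSF-TRP. For fixed $n$, each is linear in $\ell$. We ask how $n$ has to grow with $\ell$.

**Additive vs Relative Error.** The bounds of [16] are additive and scale as $V^{2m}$ at level $m$, where $V$ bounds the 1-variation. They are well suited to a fixed path sampled more and more finely. We study the other way in which sequences become long: a signal is observed for longer, with the same sampling rate and bandwidth, and time is recorded as a coordinate. Then both $V$ and the kernel diverge. The meaningful quantities are the relative error and the normalized kernel, which is the form used in [15] and one of the options in [16].

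**Resonance.** On the sequence $0,1,\dots,\ell$, the level-two feature with frequencies $\theta_1,\theta_2$ is
$$(e^{i\theta_2}-1)\sum_{t=1}^{\ell-1}e^{i(\theta_1+\theta_2)t}+O(1).$$
Most of its squared mass lies where $\theta_1+\theta_2=O(1/\ell)$ modulo $2\pi$. RFSF-DP tries $n$ pairs of frequencies and RFSF tries $n^2$, so they find this set only when $n\gtrsim\ell$ and $n\gtrsim\sqrt\ell$, respectively. At level $2k$, a tuple must contain $k$ such coincidences.

**Contribution.** Let $k=\lfloor M/2\rfloor$. Theorem 3.1 gives matching upper and lower bounds on $n$ for all three estimators, valid for every bounded time-augmented sequence. Theorem 3.3 shows that below these thresholds the estimated distance between two i.i.d. processes is typically a vanishing fraction of the true one (for RFSF and RFSF-TRP, when $M\ne3$).

Our main result, Theorem 3.5, allows arbitrary frequencies, arbitrary linear post-processing, bias and normalization. It shows that $\Omega(\ell^k)$ Fourier coordinates are still necessary, so RFSF-DP is optimal by this count. Theorem 3.7 shows that linear time can nevertheless be recovered, because the time stamps are common to all sequences.

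| Features | Sample size $n$ | Time per sequence |
|---|---|---|
| RFSF | $\sqrt\ell$ | $\ell^{1+M/2}$ |
| RFSF-DP | $\ell^{k}$ | $\ell^{1+k}$ |
| RFSF-TRP | $\sqrt\ell$ | $\ell^2$ |
| Clocked features (Definition 3.6) | $1$ | $\ell$ |

*Table 1. Orders in $\ell$ at a fixed small relative error and failure probability. The first three running times refer to the algorithms of [16].*

**Related Work.** For static kernels, the additive error of random Fourier features grows only logarithmically with the diameter of the domain [14]. Relative error for kernel distances between points is studied in [3, 4]. The closest lower bound is that of Avron et al. [2] for spectral approximation. They test the sampler on a signal concentrated in a rarely sampled band, an idea that also underlies Theorem 3.1(ii). Importance sampling helps in their setting, whereas Theorem 3.5 excludes any gain in order here. Later work on Fourier signature features introduces forgetting [15] and proves limit theorems for fixed paths [9]. We know of no earlier lower bound in terms of length.

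The proof of Theorem 3.5 uses Kronecker's observation that exponential sums generate Hankel and Toeplitz matrices of low rank. See [13] for rank arguments for sequence models, and [6] for the relation between Hankel rank and Fourier concentration. The clocked features combine spectral simulation of stationary processes [12] with the moment bound behind tensorized projections [11]. The clock plays the role of the random diagonal matrix of Ailon and Chazelle [1].

**Outline.** Section 2 fixes the setting, Section 3 states and discusses the results, and Section 4 concludes. All proofs are in the appendices.

## 2. Prerequisites

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\mathbb T=\mathbb R/2\pi\mathbb Z$. Integrals over $\mathbb T$ use the uniform probability measure, and $|\theta|_{\mathbb T}$ is the distance from $\theta$ to $2\pi\mathbb Z$. Throughout, $M\ge2$ and $k=\lfloor M/2\rfloor$.

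**Streams and Static Kernels.** Fix a compact set $\mathcal Z\subset\mathbb R^d$. A *stream* is a sequence $\mathbf x=(x_0,\dots,x_\ell)$ with $x_t=(t,z_t)$ and $z_t\in\mathcal Z$. The static kernel on $\mathbb R^{1+d}$ is
$$\kappa\big((s,z),(t,z')\big)=\kappa_0(s-t)\,\kappa_1(z-z'),$$
where $\kappa_0,\kappa_1$ are real, continuous, positive definite and equal to $1$ at the origin. Its spectral measure $\Lambda=\Lambda_0\otimes\Lambda_1$ is a symmetric probability measure. We write frequencies as $w=(\theta,u)$ and make two assumptions.

- **(A1)** Under $\Lambda_0$, the law of $\theta$ modulo $2\pi$ has a density $\rho$ on $\mathbb T$ with $b^{-1}\le\rho\le b$.
- **(A2)** There are $a_+,a_-\in\mathcal Z$ with $|\kappa_1(a_+-a_-)|<1$.

The Gaussian kernel of any bandwidth satisfies both, provided $\mathcal Z$ has at least two points. The positive constants $c,C,\ell_0$ depend only on $M,b,\kappa_1,\mathcal Z$, and $c,C$ may change between occurrences. We assume $\ell\ge\ell_0$.

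**Signature Kernels.** For $\mathbf w=(w_1,\dots,w_m)$, define the *Fourier signature coordinate*
$$\Phi_m(\mathbf x;\mathbf w)=\sum_{1\le t_1<\dots<t_m\le\ell}\ \prod_{p=1}^m\big(e^{iw_p\cdot x_{t_p}}-e^{iw_p\cdot x_{t_p-1}}\big).\tag{2.1}$$
By Bochner's theorem, the truncated discrete signature kernel of [16] is
$$K=1+\sum_{m=1}^MK_m,\qquad K_m(\mathbf x,\mathbf y)=\int\Phi_m(\mathbf x;\mathbf w)\overline{\Phi_m(\mathbf y;\mathbf w)}\,d\Lambda^m(\mathbf w).$$
Thus $\Phi=(1,\Phi_1,\dots,\Phi_M)$ is a feature map for $K$ into $\bigoplus_{m\le M}L^2(\Lambda^m)$. The normalized kernel and the relative error of an estimator $\hat K$ are
$$\bar K(\mathbf x,\mathbf y)=\frac{K(\mathbf x,\mathbf y)}{\sqrt{K(\mathbf x,\mathbf x)K(\mathbf y,\mathbf y)}},\qquad \mathcal E(\mathbf x,\mathbf y)=\frac{\hat K(\mathbf x,\mathbf y)-K(\mathbf x,\mathbf y)}{\sqrt{K(\mathbf x,\mathbf x)K(\mathbf y,\mathbf y)}}.$$
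Suppose $\hat K$ is positive definite and $|\mathcal E|\le\varepsilon<1$ at $(\mathbf x,\mathbf x)$, $(\mathbf x,\mathbf y)$ and $(\mathbf y,\mathbf y)$. Then its normalization is within $2\varepsilon$ of $\bar K(\mathbf x,\mathbf y)$.

**Random Fourier Signature Features.** Draw $w_q^{(p)}\sim\Lambda$ independently for $p\in[M]$ and $q\in[n]$. Our $n$ is $\tilde d$ in [16]. The *sampled tuples* of level $m$ are
$$\big(\sigma_1w^{(1)}_{q_1},\dots,\sigma_mw^{(m)}_{q_m}\big),\qquad\sigma\in\{\pm1\}^m,$$
where $(q_1,\dots,q_m)$ ranges over $[n]^m$ for RFSF and over its diagonal for RFSF-DP. Writing cosines as exponentials shows that level $m$ of either estimator is the average of $\Phi_m(\mathbf x;\mathbf w)\overline{\Phi_m(\mathbf y;\mathbf w)}$ over the sampled tuples. Level zero is $1$.

For RFSF, this average is the inner product of real tensors $S_m(\mathbf x),S_m(\mathbf y)\in(\mathbb R^{2n})^{\otimes m}$. RFSF-TRP has the same sampled tuples. It replaces the inner product by the average of
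$$\langle g_1\otimes\dots\otimes g_m,S_m(\mathbf x)\rangle\,\langle g_1\otimes\dots\otimes g_m,S_m(\mathbf y)\rangle$$
over $n'$ independent draws of independent standard Gaussian vectors $g_p$. In [16], $n'=n$.

## 3. Lower Bounds for Fourier Signature Features

**Sharp Thresholds.** Every stream satisfies $K(\mathbf x,\mathbf x)\asymp\ell^k$ (Lemma B.2), and resonant frequencies always carry a fixed fraction of this value (Lemma B.3). The thresholds therefore have the same order for all streams.

**Theorem 3.1.** *Let $\mathbf x,\mathbf y$ be any streams.*

*(i) The relative error satisfies*
$$\mathbb E\,\mathcal E(\mathbf x,\mathbf y)^2\le C\begin{cases}\ell^k/n&\text{for RFSF-DP},\\ \ell/n^2+1/n&\text{for RFSF, if }n\ge\sqrt\ell,\\ \ell/n^2+1/n+1/n'&\text{for RFSF-TRP, if }n\ge\sqrt\ell.\end{cases}$$

*(ii) Let $n\le c\ell^k$ for RFSF-DP, or $n\le c\sqrt\ell$ for RFSF and for RFSF-TRP with any $n'$. Then*
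$$\mathbb P\big[\hat K(\mathbf x,\mathbf x)\le(1-c)K(\mathbf x,\mathbf x)\big]\ge c.$$
*Part (ii) allows arbitrary dependence within each family $(w_q^{(p)})_{q\in[n]}$, provided each member has law $\Lambda$ and the $M$ families are independent.*

The proof is in Appendix C. On streams, [16, Theorem 3.5] gives a small relative error for RFSF-DP once $n\gtrsim\ell^{4M-2k}$. Part (i) lowers this to $\ell^k$, and part (ii) shows that it cannot be lowered further. Part (ii) also covers the block-orthogonal sampling of [17], whose use is proposed in the conclusion of [16].

**Remark 3.2.** For fixed $M$ and $d$, the three algorithms of [16] cost order $\ell n^M$, $\ell n$ and $\ell n^2$ per stream, which gives Table 1. They remain linear in the number of streams. Part (i) also shows that keeping $n'$ bounded reduces the cost of RFSF-TRP to $\ell^{3/2}$.

**Expected Signatures.** A second proposal in [16] is to use the features for comparing processes through their expected signatures [5]. For independent random streams $\mathbf X,\mathbf Y$ with independent copies $\mathbf X',\mathbf Y'$, put
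$$\mathrm{MMD}_K^2=\mathbb EK(\mathbf X,\mathbf X')-2\,\mathbb EK(\mathbf X,\mathbf Y)+\mathbb EK(\mathbf Y,\mathbf Y').$$
Define $\mathrm{MMD}_{\hat K}^2$ in the same way, with the random feature map held fixed.

**Theorem 3.3.** *Suppose $\Lambda_1$ has full support. Let the values of $\mathbf X$ and $\mathbf Y$ be i.i.d. with fixed laws $P\ne Q$ on $\mathcal Z$, and let $\ell\to\infty$. Assume $n=o(\ell^k)$ for RFSF-DP, or $n=o(\sqrt\ell)$ and $M\ne3$ for RFSF and RFSF-TRP. Then*
$$\mathrm{MMD}^2_{\hat K}\big/\mathrm{MMD}^2_K\to0\quad\text{in probability}.$$

The proof is in Appendix C. The ratio has expectation one, so the estimator owes its unbiasedness to increasingly rare draws.

**Arbitrary Frequencies.** The resonances above have a known location, and a designer could place frequencies there deliberately. The following class contains all such designs.

**Definition 3.4.** A *Fourier sketch of size $D$* is a map
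$$\psi(\mathbf x)=v_0+\sum_{r=1}^D\Phi_{m_r}(\mathbf x;\mathbf w_r)\,v_r,$$
with arbitrary levels $m_r\in[M]$, tuples $\mathbf w_r$, and vectors $v_r$ in a complex Hilbert space. Put $\bar\psi=\psi/\|\psi\|$, with $0/0=0$, and $\bar K_\psi(\mathbf x,\mathbf y)=\operatorname{Re}\langle\bar\psi(\mathbf x),\bar\psi(\mathbf y)\rangle$.

RFSF-DP is a random Fourier sketch of size at most $2^{M+1}n$. RFSF and RFSF-TRP have size at most $2(2n)^M$. The class also contains quadrature rules, importance sampling, and frequencies shared or coupled across levels, each followed by any linear map.

**Theorem 3.5.** *There is a probability distribution on pairs of streams with values in $\{a_+,a_-\}$ under which every Fourier sketch of size $D\le c\ell^k$ satisfies*
$$\mathbb E_{\mathbf x,\mathbf y}\big(\bar K_\psi(\mathbf x,\mathbf y)-\bar K(\mathbf x,\mathbf y)\big)^2\ge c.$$
*Consequently, for every random Fourier sketch of size at most $c\ell^k$, there are fixed streams $\mathbf x,\mathbf y$ with*
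$$\mathbb P\big[|\bar K_\psi(\mathbf x,\mathbf y)-\bar K(\mathbf x,\mathbf y)|\ge c\big]\ge c.$$

The proof is in Appendix D. By Theorem 3.1(i), the order $\ell^k$ is attained. For even $M$, the theorem also shows that every linear sketch of the tensors $S_1,\dots,S_M$ needs $n\gtrsim\sqrt\ell$, however the frequencies are chosen. Streams have 1-variation $O(\ell)$, so a guarantee for the normalized kernel on all sequences in $\mathbb R^{1+d}$ of 1-variation at most $V$ requires $D\gtrsim V^k$.

A dimension count cannot prove the theorem, since random features of bounded dimension do approximate $\bar K$ on each fixed pair. We instead construct classification tasks that the normalized signature solves with a constant margin. For any small Fourier sketch, the two class means nearly coincide in at least half of these tasks.

**Restoring Linear Time.** Theorem 3.5 limits the number of frequencies, but they need not be processed one at a time. Since all streams share their time stamps, many time frequencies can be summed in advance.

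**Definition 3.6.** Let $\vartheta_0$ be uniform on $\mathbb T$ and put $\vartheta_r=\vartheta_0+2\pi r/(\ell+1)$. With independent standard Gaussians $g_0,\dots,g_\ell$, a *clock* is the random function
$$\zeta(t)=\frac1{\sqrt{\ell+1}}\sum_{r=0}^{\ell}\sqrt{\rho(\vartheta_r)}\,g_r\,e^{i\vartheta_rt}.$$
Take independent clocks $\zeta_p$ and frequencies $u_p\sim\Lambda_1$ for $p\in[M]$. Define $\Psi_m(\mathbf x)$ by (2.1), with $e^{iw_p\cdot x_t}$ replaced by $\zeta_p(t)e^{iu_p\cdot z_t}$. The *clocked estimator* is the average of $n$ independent copies of
$$1+\sum_{m=1}^M\operatorname{Re}\Psi_m(\mathbf x)\overline{\Psi_m(\mathbf y)}.$$

**Theorem 3.7.** *The clocked estimator is unbiased. For all $\ell$, $d$ and $\kappa_1$, and all streams with arbitrary values in $\mathbb R^d$,*
$$\mathbb E\,\mathcal E(\mathbf x,\mathbf y)^2\le(3b^4)^M/n.$$

The proof is in Appendix E.

**Remark 3.8.** Given the values of $\rho$, each clock is one fast Fourier transform. This costs $O(nM\ell\log\ell)$ once for the whole data set. The cumulative-sum recursion of [16] then produces the $2Mn+1$ real features of a stream in time $O(nM\ell d)$.

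## 4. Conclusion

On time-augmented sequences with fixed sampling rate and bandwidth, $\Theta(\ell^{\lfloor M/2\rfloor})$ Fourier signature coordinates are necessary and sufficient to approximate the normalized signature kernel. At a fixed small relative error, the algorithms of [16] are at least quadratic in this regime. A precomputed clock restores linear time.

We have not optimized the constants, and they deteriorate when the time bandwidth spans many samples. Our results do not cover data-dependent frequencies, irregular time stamps or the untruncated kernel.

## References

[1] N. Ailon and B. Chazelle, *The fast Johnson–Lindenstrauss transform and approximate nearest neighbors*, SIAM J. Comput., 39 (2009).

[2] H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker, and A. Zandieh, *Random Fourier features for kernel ridge regression: Approximation bounds and statistical guarantees*, ICML, 2017.

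[3] D. Chen and J. M. Phillips, *Relative error embeddings of the Gaussian kernel distance*, ALT, 2017.

[4] K. Cheng, S. H.-C. Jiang, L. Wei, and Z. Wei, *On the relative error of random Fourier features for preserving kernel distance*, ICLR, 2023.

[5] I. Chevyrev and H. Oberhauser, *Signature moments to characterize laws of stochastic processes*, J. Mach. Learn. Res., 23 (2022).

[6] *Fourier geometry and the effective rank of Hankel matrices*, arXiv:2612.35941, 2026.

[7] F. J. Király and H. Oberhauser, *Kernels for sequentially ordered data*, J. Mach. Learn. Res., 20 (2019).

[8] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

[9] F. Piatti, T. Cass, and W. F. Turner, *Random controlled differential equations*, arXiv:2512.23670, 2025.

[10] A. Rahimi and B. Recht, *Random features for large-scale kernel machines*, NeurIPS, 2007.

[11] B. Rakhshan and G. Rabusseau, *Tensorized random projections*, AISTATS, 2020.

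[12] M. Shinozuka and G. Deodatis, *Simulation of stochastic processes by spectral representation*, Appl. Mech. Rev., 44 (1991).

[13] Y. Song, *The cost of long memory: State, context, and stability complexity in sequence models*, arXiv:2610.08816, 2026.

[14] B. Sriperumbudur and Z. Szabó, *Optimal rates for random Fourier features*, NeurIPS, 2015.

[15] C. Tóth, M. Adachi, M. A. Osborne, and H. Oberhauser, *Learning to forget: Bayesian time series forecasting using recurrent sparse spectrum signature Gaussian processes*, arXiv:2412.19727, 2024.

[16] C. Tóth, H. Oberhauser, and Z. Szabó, *Random Fourier signature features*, arXiv:2311.12214, 2023.

[17] F. X. Yu, A. T. Suresh, K. Choromanski, D. Holtmann-Rice, and S. Kumar, *Orthogonal random features*, NeurIPS, 2016.

## Appendix A. Moment Inequalities

Both lemmas in this appendix are standard.

**Lemma A.1 (Gaussian multilinear forms).** *Let $Z$ be an $m$-linear form, with complex coefficients, in $m$ independent standard Gaussian vectors. Then $\mathbb E|Z|^4\le3^m(\mathbb E|Z|^2)^2$.*

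*Proof.* Write $Z=\sum_jg_jZ_j$, where $g$ is the last vector. Integrating out $g$ gives $\mathbb E|Z|^4\le3\,\mathbb E(\sum_j|Z_j|^2)^2$. By Minkowski's inequality and induction,
$$\Big\|\sum_j|Z_j|^2\Big\|_2\le\sum_j\|Z_j\|_4^2\le3^{(m-1)/2}\,\mathbb E|Z|^2.\qquad\square$$

**Lemma A.2 (Polynomials in biased signs).** *Let $\beta_j\in\{\pm1\}$ be finitely many independent variables with $|\mathbb E\beta_j|\le1/2$. Let $F=\sum_{|I|\le k}F_I\prod_{j\in I}\beta_j$ have coefficients in a Hilbert space. Then*
$$(3/4)^k\sum_{|I|=k}\|F_I\|^2\le\mathbb E\|F\|^2\le36^k(\mathbb E\|F\|)^2.$$

*Proof.* Expand $F$ in the centered variables, which have variance at least $3/4$. The coefficients of degree $k$ do not change and the new monomials are orthogonal. This gives the first inequality.

For the second, we use [8, Theorem 10.21]: a real function $f$ of degree at most $k$ in independent finitely valued variables, whose atoms all have probability at least $\lambda$, satisfies $\|f\|_4\le(\sqrt3\,\lambda^{-1/4})^k\|f\|_2$. Apply this with $\lambda=1/4$ to each real coordinate of $F$. Minkowski's inequality gives $\mathbb E\|F\|^4\le36^k(\mathbb E\|F\|^2)^2$. Hölder's inequality $(\mathbb E\|F\|^2)^3\le(\mathbb E\|F\|)^2\,\mathbb E\|F\|^4$ finishes the proof. $\square$

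## Appendix B. Bounds on Fourier Signature Coordinates

Expand the product in (2.1). Put $\nu_p=0$ if the first term is chosen from the $p$th factor and $\nu_p=1$ otherwise, and set $s_p=t_p-\nu_p$. This gives
$$\Phi_m(\mathbf x;\mathbf w)=\sum_{s\in\{0,\dots,\ell\}^m}\alpha_m(s)\prod_{p=1}^me^{i\theta_ps_p+iu_p\cdot z_{s_p}},\tag{B.1}$$
where
$$\alpha_m(s)=\sum_{\nu\in\{0,1\}^m}(-1)^{\nu_1+\dots+\nu_m}\prod_{p=0}^m\mathbf 1[s_{p+1}-s_p>\nu_p-\nu_{p+1}],\tag{B.2}$$
with the conventions $s_0=0$, $s_{m+1}=\ell$, $\nu_0=0$ and $\nu_{m+1}=1$.

The *type* of a nondecreasing $s$ is the vector of truncated gaps $(\min(s_{p+1}-s_p,2))_{p=0}^m$. There are at most $3^{m+1}$ types. Gaps of size at least two cut the index set $\{0,\dots,m+1\}$ into *clusters*. A cluster is *free* if it contains neither $0$ nor $m+1$, and its *position* is the value of $s$ at its first index. The type and the positions of the free clusters determine $s$.

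**Lemma B.1 (Cluster structure).** *Let $m\le M$.*

*(a) The coefficient $\alpha_m(s)$ vanishes unless $s$ is nondecreasing. In that case it depends only on the type, and $|\alpha_m(s)|\le2^m$.*

*(b) If $\alpha_m(s)\ne0$, every free cluster has at least two elements. In particular, there are at most $k$ free clusters.*

*(c) We have $\alpha_{2k}(t_1,t_1,\dots,t_k,t_k)=(-1)^k\,\mathbf 1[t\in T]$, where*
$$T=\{t\in\mathbb Z^k:\ t_1\ge1,\ \ t_{j+1}\ge t_j+2\text{ for }j<k,\ \ t_k\le\ell-1\},\qquad|T|=\binom{\ell-k}k.$$

*Proof.* An indicator in (B.2) is always zero if its gap is negative, and always one if its gap is at least two. This proves (a). If $\{p\}$ is a free cluster, changing $\nu_p$ reverses the sign and preserves all indicators, which proves (b). In (c), the zero gaps force $\nu=(0,1,\dots,0,1)$, and the remaining indicators define $T$. $\square$

Call a type *active* if its coefficient is nonzero.

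**Lemma B.2 (Partial second moments).** *Let $m\le M$ and $A\subset[m]$. Fix all the $u_p$, and fix $\theta_p$ for $p\in A$. Averaging the remaining $\theta_p$ independently over $\Lambda_0$ gives*
$$\mathbb E|\Phi_m(\mathbf x;\mathbf w)|^2\le C\ell^{\,k+\lfloor|A|/2\rfloor}.$$
*Moreover, $K_m(\mathbf x,\mathbf x)\ge b^{-m}\sum_s\alpha_m(s)^2$, and $c\ell^k\le K(\mathbf x,\mathbf x)\le C\ell^k$.*

*Proof.* Take an active type with $r$ free clusters, of which $r'$ lie inside $A$. By Lemma B.1(b), $r\le k$ and $r'\le\lfloor|A|/2\rfloor$.

Its contribution to (B.1) is a trigonometric polynomial in $(\theta_p)_{p\notin A}$. The exponent of a term determines, and is determined by, the positions of the other $r-r'$ free clusters. There are thus at most $(\ell+1)^{r-r'}$ nonzero coefficients, each of modulus at most $2^m(\ell+1)^{r'}$. By (A1) and Parseval's identity, the second moment of this contribution is at most $(4b)^m(\ell+1)^{r+r'}$. Minkowski's inequality over the types proves the first claim.

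The lower bound on $K_m$ follows from (A1) and Parseval's identity applied to (B.1). The bounds on $K$ now follow from Lemma B.1(c) and the case $A=\emptyset$. $\square$

**Lemma B.3 (Resonant mass).** *Let*
$$R=\big\{\mathbf w:\ |\theta_{2j-1}+\theta_{2j}|_{\mathbb T}\le1/(k\ell)\text{ for all }j\in[k]\big\}.$$
*Then $\Lambda^{2k}(R)\le C\ell^{-k}$, and every stream satisfies $\int_R|\Phi_{2k}(\mathbf x;\mathbf w)|^2\,d\Lambda^{2k}\ge c\ell^k$.*

*Proof.* At the cost of a factor $b^{2k}$, take the $\theta_p$ uniform on $\mathbb T$. Then the variables $\theta_{2j-1}$ and $\omega_j=\theta_{2j-1}+\theta_{2j}$ are independent and uniform, and $R$ has probability $(\pi k\ell)^{-k}$.

Average (B.1) over the $\theta_{2j-1}$, keeping $\omega$ and $u$ fixed. Only the terms with $s_{2j-1}=s_{2j}$ for all $j$ survive. By Jensen's inequality and Lemma B.1(c),
$$\begin{aligned}\mathbb E\big[|\Phi_{2k}|^2\,\big|\,\omega\big]&\ge\mathbb E_u\Big|\sum_{t\in T}\prod_{j=1}^ke^{i\omega_jt_j+i(u_{2j-1}+u_{2j})\cdot z_{t_j}}\Big|^2\\&=\sum_{t,t'\in T}\cos\big(\omega\cdot(t-t')\big)\prod_{j=1}^k\kappa_1(z_{t_j}-z_{t'_j})^2.\end{aligned}$$
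On $R$, each cosine is at least $\cos1>1/2$, so all terms are nonnegative.

By compactness, partition $\mathcal Z$ into $N$ sets on each of which $\kappa_1(z-z')\ge1/2$. Classify $t\in T$ by the sets containing $z_{t_1},\dots,z_{t_k}$. By Cauchy–Schwarz, at least $|T|^2/N^k$ pairs $(t,t')$ lie in a common class. On $R$, the sum is therefore at least $\frac12(4N)^{-k}|T|^2\ge c\ell^{2k}$. Integrating over $R$ proves the claim. $\square$

## Appendix C. Proofs for Sampled Frequencies

**Proof of Theorem 3.1.**

*Upper bounds.* By Minkowski's inequality and the symmetry of $\Lambda$, it suffices to treat one level $m$ and the signs $\sigma=(1,\dots,1)$. Put $h(\mathbf w)=\Phi_m(\mathbf x;\mathbf w)\overline{\Phi_m(\mathbf y;\mathbf w)}$ and $h_A=\mathbb E[h\mid w_p,\ p\in A]$. Apply conditional Cauchy–Schwarz, then use Lemma B.2 with $A$ for one factor and with $\emptyset$ for the other. This gives
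$$\mathbb E|h_A|^2\le C\ell^{\,2k+\lfloor|A|/2\rfloor}.$$
For RFSF-DP, the variance is at most $\mathbb E|h|^2/n\le C\ell^{3k}/n$.

For RFSF, take two multi-indices in $[n]^m$ that agree exactly on $A$. The corresponding terms have covariance $\operatorname{Var}h_A$, which vanishes for $A=\emptyset$. Such pairs form a fraction at most $n^{-|A|}$ of all pairs. For $n\ge\sqrt\ell$, the variance is thus at most
$$C\ell^{2k}\sum_{a=1}^mn^{-a}\ell^{\lfloor a/2\rfloor}\le C\ell^{2k}\Big(\frac1n+\frac\ell{n^2}\Big).$$

Given the frequencies, RFSF-TRP has the RFSF kernel as its mean. By Lemma A.1 and Cauchy–Schwarz, its conditional variance at level $m$ is at most $3^m\|S_m(\mathbf x)\|^2\|S_m(\mathbf y)\|^2/n'$. The RFSF bound gives $\mathbb E\|S_m(\mathbf x)\|^4\le C\ell^{2k}$, and likewise for $\mathbf y$. So the projection adds at most $C\ell^{2k}/n'$ to the variance. Dividing by $K(\mathbf x,\mathbf x)K(\mathbf y,\mathbf y)\ge c\ell^{2k}$ proves (i).

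*Lower bounds.* Let $E$ be the event that no sampled tuple of level $2k$ lies in $R$. Every sampled tuple of level $m$ has law $\Lambda^m$, even under the dependence allowed in (ii). For RFSF-DP, a union bound gives $\mathbb P[E^c]\le Cn/\ell^k$. For the other two estimators, $E^c$ requires $|\theta^{(1)}_q\pm\theta^{(2)}_{q'}|_{\mathbb T}\le1/\ell$ for some $q,q'$ and some sign. Hence $\mathbb P[E^c]\le Cn^2/\ell$.

Write $K=K(\mathbf x,\mathbf x)$ and $\hat K=\hat K(\mathbf x,\mathbf x)\ge0$. On $E$, deleting the tuples in $R$ from the average changes nothing. After first averaging out the projections in the case of RFSF-TRP, Lemmas B.2 and B.3 give
$$\mathbb E[\hat K\mathbf 1_E]\le K-\int_R|\Phi_{2k}|^2\,d\Lambda^{2k}\le(1-2c_0)K$$
for a constant $c_0\in(0,1/2)$. By Markov's inequality,
$$\mathbb P[\hat K>(1-c_0)K]\le\frac{1-2c_0}{1-c_0}+\mathbb P[E^c]\le1-c_0+\mathbb P[E^c].$$
If the constant in the hypothesis on $n$ is small enough, then $\mathbb P[E^c]\le c_0/2$. $\square$

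**Proof of Theorem 3.3.** Put $F_m(\mathbf w)=\mathbb E\Phi_m(\mathbf X;\mathbf w)-\mathbb E\Phi_m(\mathbf Y;\mathbf w)$, so that $\mathrm{MMD}_K^2=\sum_m\int|F_m|^2d\Lambda^m$. For RFSF and RFSF-DP, $\mathrm{MMD}_{\hat K}^2$ replaces each integral by the average over the sampled tuples. For RFSF-TRP, this describes the conditional mean given the frequencies.

*The true value.* Let $\hat P,\hat Q$ be the characteristic functions, and put $v_j=u_{2j-1}+u_{2j}$. Parseval's identity and Lemma B.1(c) give
$$\mathrm{MMD}_K^2\ge b^{-2k}\,|T|\ \mathbb E_u\Big|\prod_j\hat P(v_j)-\prod_j\hat Q(v_j)\Big|^2.$$
The integrand is continuous, and setting $v_2=\dots=v_k=0$ shows that it is not identically zero. Since $\Lambda_1$ has full support, $\mathrm{MMD}_K^2\ge c_{P,Q}\,\ell^k$ with $c_{P,Q}>0$.

*Localization.* The law of $(z_{s_1},\dots,z_{s_m})$ depends only on the type of $s$. By (B.1), $|F_m|\le C\sum_\gamma|G_\gamma|$, where $\gamma$ runs over the active types and
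$$G_\gamma=\sum_{t\in T_\gamma}e^{i\omega\cdot t}.$$
Here $T_\gamma$ is the set of possible position vectors of the free clusters, and $\omega_j$ is the sum of the $\theta_p$ over the $j$th free cluster. Uniform $\theta$ makes $\omega$ uniform. A type with fewer than $k$ free clusters has $\int|G_\gamma|^2d\Lambda^m\le C\ell^{k-1}$.

Now let $\gamma$ have $k$ free clusters. The set $T_\gamma$ meets every line in the $j$th coordinate direction in an interval. Summing the geometric series in $t_j$ and applying Parseval's identity in the other variables bounds the mean of $|G_\gamma|^2$, for fixed $\omega_j$, by $C\ell^{k-1}|\omega_j|_{\mathbb T}^{-2}$. Therefore, for $H>0$,
$$\int_{|\omega_j|_{\mathbb T}>H/\ell}|G_\gamma|^2\,d\Lambda^m\le C\ell^k/H.$$
Let $R_m$ be the union, over these types, of the sets $\{\max_j|\omega_j|_{\mathbb T}\le H/\ell\}$. Let $E$ be the event that no sampled tuple of any level $m$ lies in $R_m$. Then
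$$\mathbb E\big[\mathrm{MMD}^2_{\hat K}\mathbf 1_E\big]\le\sum_m\int_{R_m^c}|F_m|^2\,d\Lambda^m\le C\ell^k\Big(\frac1H+\frac1\ell\Big).$$

*Conclusion.* For RFSF-DP, $\mathbb P[E^c]\le Cn(H/\ell)^k$. If $M\ne3$, then $M<3k$, so every active type with $k$ free clusters has one of size exactly two. For RFSF and RFSF-TRP, this gives $\mathbb P[E^c]\le Cn^2H/\ell$. In either case, let $H\to\infty$ slowly enough that $\mathbb P[E^c]\to0$, and apply Markov's inequality. $\square$

## Appendix D. Proof of the Lower Bound for Fourier Sketches

We first show that a short exponential sum has a small windowed Fourier transform at most grid frequencies. No separation of its frequencies and no bound on its coefficients is needed.

For an integer $L\ge1$, let $I=\{0,\dots,L-1\}^k$, $J=I-I$ and $\Xi=(2\pi/L)I$. Put $\chi(t)=(1-|t|/L)_+$ for $t\in\mathbb Z$, and $\chi(t)=\prod_j\chi(t_j)$ for $t\in\mathbb Z^k$.

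**Lemma D.1 (Windowed spectrum of an exponential sum).** *Let $g(t)=\sum_{r=1}^{D'}e^{i\omega_r\cdot t}v_r$, with $v_r$ in a Hilbert space, and put $\|g\|^2=\sum_{t\in J}\|g(t)\|^2$. Then*
$$\frac1{L^k}\sum_{\xi\in\Xi}\Big\|\sum_{t\in J}\chi(t)e^{i\xi\cdot t}g(t)\Big\|\le\sqrt{\frac{D'}{L^k}}\ \|g\|.$$

*Proof.* The vectors $e_\xi(s)=L^{-k/2}e^{i\xi\cdot s}$ form an orthonormal basis of $\mathbb C^I$. Define linear maps on $\mathbb C^I$ by
$$B_\xi f=\sum_{s,s'\in I}f(s)\overline{e_\xi(s')}\,g(s-s').$$
Counting the pairs with $s-s'=t$ shows that the inner sum in the statement is $B_\xi e_\xi$.

Every $B_\xi$ vanishes on the subspace where $\sum_sf(s)e^{i\omega_r\cdot s}=0$ for all $r$. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of this subspace. Then $\|B_\xi e_\xi\|\le\|B_\xi\|_{\mathrm{HS}}\|\Pi e_\xi\|$, where HS denotes the Hilbert–Schmidt norm. Moreover,
$$\sum_\xi\|\Pi e_\xi\|^2=\operatorname{rank}\Pi\le D',\qquad\sum_\xi\|B_\xi\|_{\mathrm{HS}}^2=\sum_{s,s'\in I}\|g(s-s')\|^2\le L^k\|g\|^2,$$
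using Parseval's identity in $s'$. Cauchy–Schwarz completes the proof. $\square$

Choose the largest $L$ with $2k(2L-1)\le\ell$, so that $L\asymp\ell$. We use $k$ consecutive blocks of odd times,
$$\tau_{j,t}=2\big((j-1)(2L-1)+L+t\big)-1,\qquad j\in[k],\quad|t|<L.$$
Given signs $\beta=(\beta_{j,t})$, let $\mathbf x(\beta)$ be the stream with value $a_{\beta_{j,t}}$ at time $\tau_{j,t}$ and value $a_+$ at all other times.

**Lemma D.2 (Top coefficients of a sketch).** *Let $\psi$ be a Fourier sketch of size $D$. Then $\psi(\mathbf x(\beta))$ is a multilinear polynomial in $\beta$ of degree at most $k$. For $t\in J$, let $g(t)$ be the coefficient of $\prod_j\beta_{j,t_j}$. On $J$, the function $g$ is an exponential sum with at most $2(k+1)D$ terms.*

*Proof.* Let $\varphi(x)$ be the function $w\mapsto e^{iw\cdot x}$. Then $\Phi_m$ is level $m$ of the ordered tensor product $\prod_{t=1}^\ell(1+\varphi(x_t)-\varphi(x_{t-1}))$. The two factors involving a time $\tau=\tau_{j,t}$ multiply to
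$$1+\varphi(x_{\tau+1})-\varphi(x_{\tau-1})+\big(\varphi(x_\tau)-\varphi(x_{\tau-1})\big)\otimes\big(\varphi(x_{\tau+1})-\varphi(x_\tau)\big).$$
Only level two depends on $\beta_{j,t}$. The product therefore has the form $U_\tau+\beta_{j,t}\Delta_\tau$, where $U_\tau$ does not depend on $\beta$ and
$$\Delta_\tau(w_1,w_2)=e^{i(\theta_1+\theta_2)\tau}\Delta(w_1,w_2)$$
for one fixed function $\Delta$. Different signs occur in disjoint pairs of factors, and each sign uses two levels. This proves the degree bound.

Write $\tau_j=\tau_{j,t_j}$, $\tau_0=-1$ and $\tau_{k+1}=\ell+1$. The coefficient of $\prod_j\beta_{j,t_j}$ in the tensor product is
$$H_0\otimes\Delta_{\tau_1}\otimes H_1\otimes\dots\otimes\Delta_{\tau_k}\otimes H_k,$$
where $H_j$ is the product of the intervening factors with their signs set to zero. Level zero of $H_j$ is $1$, and level one telescopes to $\varphi(\tau_{j+1}-1,a_+)-\varphi(\tau_j+1,a_+)$.

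Evaluate this coefficient at a fixed tuple $\mathbf w$, and recall that $\tau_j$ is affine in $t_j$. The result is zero below level $2k$, a single exponential in $t$ at level $2k$, and a sum of at most $2(k+1)$ exponentials at level $2k+1$. Since $M\le2k+1$, the claim follows by linearity. $\square$

**Proof of Theorem 3.5.**

*The classification tasks.* For $\xi\in\Xi$, put $\mu_j(t)=\frac12\chi(t)\cos(\xi_jt)$. The sequence $\chi$ is an autocorrelation, so $\chi$ and $\chi^2$ are positive definite. Hence
$$\|\mu_j\|^2=\frac18\sum_t\chi(t)^2\big(1+\cos2\xi_jt\big)\ge\frac18\sum_t\chi(t)^2\ge\frac L{12}.$$
Define $\mathbb P_\xi$ as follows. Draw independent uniform signs $\eta_1,\dots,\eta_k$. Given these, draw independent signs $\beta_{j,t}$ with means $\eta_j\mu_j(t)$. The stream is $\mathbf x=\mathbf x(\beta)$ and its label is $Y=\eta_1\cdots\eta_k$.

The distribution in the theorem draws $\xi$ uniformly from $\Xi$ and then draws two independent streams from $\mathbb P_\xi$.

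*The signature has a margin.* In $L^2(\Lambda_1^2)$, the unit vectors $e^{i(u+u')\cdot a_+}$ and $e^{i(u+u')\cdot a_-}$ have inner product $\kappa_1(a_+-a_-)^2<1$. They are thus linearly independent, and we can fix $f\in L^2(\Lambda_1^2)$ with
$$\int f(u,u')\,e^{i(u+u')\cdot a_\pm}\,d\Lambda_1^2=\pm1.$$
Define a functional on $L^2(\Lambda^{2k})$ by
$$\mathcal LF=(-1)^k\int F(\mathbf w)\prod_{j=1}^k\bigg(\frac{f(u_{2j-1},u_{2j})}{\rho(\theta_{2j-1})\rho(\theta_{2j})}\sum_t\mu_j(t)e^{-i(\theta_{2j-1}+\theta_{2j})\tau_{j,t}}\bigg)d\Lambda^{2k}.$$
By (A1) and Parseval's identity, $\|\mathcal L\|\le C\prod_j\|\mu_j\|$. The division by $\rho$ makes the $\theta$ integrals uniform, so $\mathcal L$ selects the terms of (B.1) with $s_{2j-1}=s_{2j}=\tau_{j,t_j}$. These position vectors belong to $T$, and Lemma B.1(c) gives
$$\mathcal L\Phi_{2k}(\mathbf x)=\prod_{j=1}^k\sum_t\mu_j(t)\beta_{j,t}.$$

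Given $\eta$, the $j$th factor has mean $\eta_j\|\mu_j\|^2$ and variance at most $\|\mu_j\|^2$. By Chebyshev's inequality, outside an event $\mathcal B$ of probability at most $48k/L$,
$$Y\,\mathcal L\Phi_{2k}(\mathbf x)\ge2^{-k}\prod_j\|\mu_j\|^2.$$
Lemma B.2 gives $\|\Phi(\mathbf x)\|\le C\ell^{k/2}$. Put $\bar\Phi=\Phi/\|\Phi\|$, and let $v_\xi$ be the unit vector representing $\mathcal L/\|\mathcal L\|$ at level $2k$. There is then a constant $\lambda\in(0,1]$, independent of $\ell$ and $\xi$, such that
$$Y\operatorname{Re}\langle\bar\Phi(\mathbf x),v_\xi\rangle\ge\lambda\quad\text{outside }\mathcal B.\tag{D.1}$$

*The sketch loses the label.* Fix a Fourier sketch $\psi$ of size $D$, and let $g$ be as in Lemma D.2. A monomial in $\beta$ is uncorrelated with $Y$ unless it has odd degree in every block. As the total degree is at most $k$, it must then contain exactly one sign from each block. Consequently,
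$$\mathbb E_\xi[Y\psi(\mathbf x)]=2^{-k}\sum_{t\in J}\chi(t)g(t)\prod_j\cos(\xi_jt_j).$$
Expand the cosines into exponentials. Changing the signs of coordinates permutes $\Xi$ modulo $2\pi$, so Lemmas D.1 and D.2 yield
$$\frac1{L^k}\sum_\xi\big\|\mathbb E_\xi[Y\psi]\big\|\le C\sqrt{D/\ell^k}\ \|g\|.\tag{D.2}$$
Under $\mathbb P_\xi$, the law of $\beta$ is a uniform mixture of $2^k$ product laws. Applying Lemma A.2 to each gives
$$(3/4)^k\|g\|^2\le\mathbb E_\xi\|\psi\|^2\le72^k(\mathbb E_\xi\|\psi\|)^2.\tag{D.3}$$

*Passing to normalized features.* Define the weight $r_\xi(\mathbf x)=\|\psi(\mathbf x)\|/\mathbb E_\xi\|\psi\|$. If $\psi$ vanishes on all the streams $\mathbf x(\beta)$, take $r_\xi=1$ instead. In both cases,
$$r_\xi\ge0,\qquad\mathbb E_\xi r_\xi=1,\qquad\mathbb E_\xi r_\xi^2\le72^k.$$
The vector $\mathbb E_\xi[Yr_\xi\bar\psi]$ vanishes if $g=0$ on $J$. Otherwise it equals $\mathbb E_\xi[Y\psi]/\mathbb E_\xi\|\psi\|$. By (D.2) and (D.3), its norm averages at most $C\sqrt{D/\ell^k}$ over $\xi$. So if $D\le c\ell^k$ with $c$ small enough, at least half of the $\xi$ satisfy
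$$\big\|\mathbb E_\xi[Yr_\xi\bar\psi]\big\|\le\lambda/4.\tag{D.4}$$

The same weight cannot cancel the true features, because it is nonnegative and they have a margin. Indeed, (D.1) and Cauchy–Schwarz give, for every $\xi$ and all $\ell\ge\ell_0$,
$$\big\|\mathbb E_\xi[Yr_\xi\bar\Phi]\big\|\ge\lambda-2\,\mathbb E_\xi[r_\xi\mathbf 1_{\mathcal B}]\ge\lambda-2\sqrt{72^k\cdot48k/L}\ge\lambda/2.\tag{D.5}$$

*Conclusion.* Take $\xi$ satisfying (D.4), and let $(\mathbf x,Y)$ and $(\mathbf y,Y')$ be independent with law $\mathbb P_\xi$. Subtracting the squared norm in (D.4) from that in (D.5) gives
$$\begin{aligned}\frac{3\lambda^2}{16}&\le\mathbb E_\xi\Big[YY'r_\xi(\mathbf x)r_\xi(\mathbf y)\big(\bar K(\mathbf x,\mathbf y)-\bar K_\psi(\mathbf x,\mathbf y)\big)\Big]\\&\le72^k\Big(\mathbb E_\xi\big(\bar K(\mathbf x,\mathbf y)-\bar K_\psi(\mathbf x,\mathbf y)\big)^2\Big)^{1/2}.\end{aligned}$$
Squaring and averaging over $\xi$ proves the first assertion.

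For a random sketch, Fubini's theorem gives a fixed pair of streams with mean squared error at least $c$. The error never exceeds $2$, so the second assertion follows after decreasing $c$. $\square$

## Appendix E. Proof for Clocked Features

**Proof of Theorem 3.7.**

*Unbiasedness.* Each $\vartheta_r$ is uniform on $\mathbb T$, so for integers $s,t$,
$$\mathbb E\,\zeta(s)\overline{\zeta(t)}=\int_{\mathbb T}e^{i\theta(s-t)}\rho(\theta)\,d\theta=\kappa_0(s-t).$$
The random functions $(t,z)\mapsto\zeta_p(t)e^{iu_p\cdot z}$ are therefore independent with covariance $\kappa$. Expanding the iterated sums gives $\mathbb E\,\Psi_m(\mathbf x)\overline{\Psi_m(\mathbf y)}=K_m(\mathbf x,\mathbf y)$.

*Fourth moment.* Condition on the $u_p$ and on the shifts $\vartheta_0$ of all clocks. The matrix $\big((\ell+1)^{-1/2}e^{i\vartheta_rt}\big)_{t,r=0}^\ell$ is unitary. Each vector $(\zeta_p(t))_{t=0}^\ell$ is thus the image of a standard Gaussian vector under a matrix of operator norm at most $\sqrt b$. As in (B.1),
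$$\Psi_m(\mathbf x)=\sum_s\alpha_m(s)\prod_{p=1}^m\zeta_p(s_p)e^{iu_p\cdot z_{s_p}}.$$
This is an $m$-linear form in the Gaussian vectors, with conditional second moment at most
$$b^m\sum_s\alpha_m(s)^2\le b^{2m}K_m(\mathbf x,\mathbf x).$$
The last inequality is the Parseval bound of Lemma B.2, which uses only (A1) and holds for every $\ell$ and all values $z_t$. Lemma A.1 now gives
$$\mathbb E|\Psi_m(\mathbf x)|^4\le(3b^4)^mK_m(\mathbf x,\mathbf x)^2.$$

*Conclusion.* By Minkowski's inequality and Cauchy–Schwarz, one copy of the estimator has standard deviation at most
$$\sum_{m=1}^M(3b^4)^{m/2}\sqrt{K_m(\mathbf x,\mathbf x)K_m(\mathbf y,\mathbf y)}\le(3b^4)^{M/2}\sqrt{K(\mathbf x,\mathbf x)K(\mathbf y,\mathbf y)}.$$
Averaging $n$ independent copies divides the variance by $n$. $\square$
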